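\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\stv}{S_{\mathrm{stat}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}

\title{\bf Estimating a Probability and Its Complement:\\
A Trichotomy for Weighted Automata and Statistical Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

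\begin{document}
\maketitle

\begin{abstract}
A multiplicative approximation of a probability $f$ may say nothing about $1-f$.
Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran observed that both can be approximated when $f$ is the statistical similarity of two product distributions, and they asked for a complexity-theoretic account of this phenomenon.
We give a complete classification for weighted automata.

Let $f$ be the probability that an automaton over a semiring $K$ gives a random string nonzero weight.
We prove that $f$ has a fully polynomial-time randomized approximation scheme (FPRAS) for every commutative or finite $K$, even though the weights of different runs may cancel.
The Boolean case is the FPRAS for \#NFA.
Assuming the randomized Exponential Time Hypothesis, $1-f$ has an FPRAS exactly when $K$ is a locally finite ring of prime-power characteristic.
For product distributions conditioned on such automata, the same condition characterizes the approximability of total variation distance.
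Statistical similarity has a larger tractable region: it has an FPRAS exactly when the additively invertible elements of $K$ form a torsion-free group or a $p$-group.
In particular, we can approximately count the models and the non-models of a parity OBDD, and the monomials of a noncommutative algebraic branching program.
\end{abstract}

\section{Introduction}

The statistical similarity of distributions $P$ and $Q$ on a finite set is their common mass,
\[
\stv(P,Q):=\sum_x\min(P(x),Q(x)),
\]
and its complement $1-\stv(P,Q)$ is the total variation distance $\dtv(P,Q)$.
For product distributions these quantities are $\#\mathsf P$-hard to compute~\cite{BGM23}, yet each has a multiplicative approximation scheme~\cite{FGJW23,FLL24,BGM25}.
Many counting problems behave differently.
The acceptance probability of a DNF formula has an FPRAS~\cite{KLM89}, whereas even deciding whether its rejection probability is positive is $\NP$-hard.
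This contrast led the authors of~\cite{BGM25} to ask for a study of the probabilities $f$ for which both $f$ and $1-f$ can be approximated.

To make the question precise one has to fix a way of describing events: if $f$ has an approximation scheme, then so do $f/2$ and $1-f/2$.
We describe events by \emph{weighted automata}.
Such an automaton multiplies weights along each run and adds the results over all runs, in a semiring $K$.
It accepts a string when the total is nonzero.
Over the Boolean semiring this is a nondeterministic automaton, and DNF formulas are a special case.
Over $\F_2$ it accepts when the number of accepting runs is odd.
Over $\Q$ it can test whether two hidden Markov models give a string different probabilities.

We determine which of the following four quantities can be approximated, for every commutative or finite $K$: the acceptance probability $f$ under a product distribution, its complement, the similarity of two product distributions conditioned on acceptance, and the complement of that similarity.
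Exactly three behaviors occur (Table~\ref{tab}).
The algorithms are unconditional, and the negative results rule out approximation within any factor.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|cccc}
Semiring & Examples & $f$ & $1-f$ & $\stv$ & $1-\stv$\\\hline
modular & $\F_q$, $\Z/8$ & FPRAS & FPRAS & FPRAS & FPRAS\\
pure, not modular & Boolean, $\N$, $\Z$, $\mathbb C$, $\F_2[t]$ & FPRAS & $\NP$-hard & FPRAS & $\NP$-hard\\
not pure & $\Z/6$, $\Z\times\F_2$ & FPRAS & hard & hard & hard
\end{tabular}
\caption{The trichotomy. The classes are given in Definition~\ref{def:classes}. Entries marked ``hard'' assume the randomized Exponential Time Hypothesis.}
\label{tab}
\end{table}

The main algorithmic difficulty is cancellation.
The schemes for \#DNF and \#NFA estimate the size of a union, and they rely on the fact that one accepting run certifies acceptance.
With cancellation, almost every string that has an accepting run may be rejected.
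Nor can cancellation be removed cheaply.
The function $\sum_{i\le k}x_ix_{k+i}$ has a $k$-state automaton over $\F_2$, but a nondeterministic automaton for either of its values needs $2^{\Omega(k)}$ states, by the standard rectangle bound for inner product.

\subsection{Motivating Applications}

\paragraph{Model counting.}
Parity OBDDs~\cite{GM96} are, up to polynomial size, weighted automata over $\F_2$.
They support negation, conjunction, and equivalence testing in polynomial time.
Counting their models is $\#\mathsf P$-hard, since they represent all cubic polynomials~\cite{EK90}.
We obtain an FPRAS for weighted model counting in this representation, and hence for both a formula and its negation.

\paragraph{Quantitative equivalence.}
Equivalence of weighted automata over a field is decided by linear algebra~\cite{Sch61,Tze92}.
Applied to the difference of two automata, our algorithm estimates the number of length-$n$ strings on which they differ, however small their proportion.
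In algebraic terms, it estimates the number of monomials of a homogeneous noncommutative algebraic branching program.
Using one state per monomial, it also estimates the number of points of $\F_q^n$ at which an explicitly listed polynomial is nonzero, in time polynomial in $q$, $1/\varepsilon$, and the input length.

\paragraph{Testing constrained distributions.}
Conditioning on an automaton is a standard way to impose a hard constraint on a generative model; see, for example,~\cite{SM26}.
With equal priors, the least error probability of a test between two such distributions is $\stv/2$.
We estimate it to relative accuracy even in cases where the probability of a single string is $\#\mathsf P$-hard to compute.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:results} states our theorems.
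The algorithms are in Section~\ref{sec:alg} and the lower bounds are in Section~\ref{sec:hard}.
Section~\ref{sec:conclusion} lists open problems.
Appendix~\ref{app} proves an algebraic claim used in Section~\ref{sec:alg}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two, $u_+:=\max(u,0)$, and the alphabet is $\Sigma=\{1,\dots,\ell\}$.
A product distribution $\mu$ on $\Sigma^n$ is given by rational marginals $\mu_1,\dots,\mu_n$.
If a string is cut into a prefix $y$ and a suffix $z$, we write $\mu(yz)=\mu(y)\mu(z)$ for the corresponding factorization.
The distribution $\mu$ conditioned on an event $L$ is denoted by $\mu|L$.

\begin{definition}
An \emph{FPRAS} for a nonnegative quantity $Z$ is a randomized algorithm that, given an instance and $\varepsilon\in(0,1]$, returns a number in $[Z/(1+\varepsilon),(1+\varepsilon)Z]$ with probability at least $2/3$.
Its running time is polynomial in $1/\varepsilon$ and the length of the instance.
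\end{definition}

Taking medians makes the failure probability exponentially small.
Thus, when an algorithm makes polynomially many calls to an FPRAS, we may assume that all of them succeed.

The \emph{randomized Exponential Time Hypothesis} (rETH) says that there is $c_0>0$ such that no bounded-error algorithm decides satisfiability of $3$-CNF formulas with $N$ clauses in time $O(2^{c_0N})$.
By the sparsification lemma~\cite{IPZ01}, this is equivalent to the formulation in terms of variables.

A \emph{semiring} satisfies the axioms of a ring with $0\ne1$, including $0a=a0=0$, except that additive inverses need not exist.
It is \emph{commutative} if its multiplication is.
Put
\[
V(K):=\{a\in K: a+b=0\text{ for some }b\in K\}.
\]
Three facts follow directly from the axioms.
The set $V(K)$ is an abelian group and is closed under multiplication by elements of $K$.
If a sum lies in $V(K)$, then so does every summand.
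If $k\cdot1=0$ for some integer $k\ge1$, then $K$ is a ring.

\begin{definition}\label{def:classes}
A semiring $K$ is \emph{pure} if $V(K)$ is torsion-free or is a $p$-group for some prime $p$.
It is \emph{modular} if it is a ring of prime-power characteristic in which every finite subset generates a finite subring.
\end{definition}

Every modular semiring is pure.
A finite semiring is modular exactly when it is a ring of prime-power order.

\begin{definition}
An \emph{$m$-state automaton} $A$ over $K$ for strings of length $n$ consists of a row vector $\alpha\in K^m$, a column vector $\beta\in K^m$, and matrices $M_j(\sigma)\in K^{m\times m}$ for $1\le j\le n$ and $\sigma\in\Sigma$.
Its weight function and its language are
\[
A(x):=\alpha M_1(x_1)\cdots M_n(x_n)\beta,
\qquad
L(A):=\{x\in\Sigma^n:A(x)\ne0\}.
\]
\end{definition}

For $y\in\Sigma^j$ and $z\in\Sigma^{n-j}$, let $\alpha(y):=\alpha M_1(y_1)\cdots M_j(y_j)$, and let $\beta(z)$ be the product of the remaining factors. Then
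\begin{equation}\label{eq:cut}
A(yz)=\sum_{u=1}^m\alpha_u(y)\beta_u(z).
\end{equation}

We will use the following consequence of the group-algebra argument of Olson~\cite{Ols69}.

\begin{proposition}\label{prop:olson}
Let $G=\bigoplus_i\Z/p^{e_i}$ be finite, and set $d(G):=\sum_i(p^{e_i}-1)$.
For any $g_1,\dots,g_k\in G$ and any function $\theta:G\to\F_p$, the map $b\mapsto\theta(\sum_jb_jg_j)$ on $\{0,1\}^k$ is a polynomial over $\F_p$ of degree at most $d(G)$.
\end{proposition}

\begin{proof}
Write $[g]$ for the basis elements of the group algebra $\F_p[G]$.
Let $u_i$ generate the $i$-th summand, and put $t_i:=[u_i]-1$, so that $t_i^{p^{e_i}}=0$.
Each $[g]-1$ lies in the ideal generated by the $t_i$.
Hence a product of more than $d(G)$ such elements vanishes, and
\[
\Big[\sum_jb_jg_j\Big]
=\prod_j\big(1+b_j([g_j]-1)\big)
=\sum_{|J|\le d(G)}\ \prod_{j\in J}b_j\prod_{j\in J}([g_j]-1).
\]
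Apply the linear functional $[g]\mapsto\theta(g)$.
\end{proof}

\section{Related Work}\label{sec:related}

For product distributions, total variation distance has a randomized~\cite{FGJW23} and a deterministic~\cite{FLL24} approximation scheme.
The sparsification method of the latter was adapted to similarity in~\cite{BGM25}.
Later work on total variation distance covers mixtures with a constant number of components~\cite{FFYZ26} and distributions computed by nonnegative weighted tree automata on a common tree~\cite{BCFM26}.
In these models the probability of a string is efficiently computable, and they do not allow conditioning on the events studied here.

Arenas, Croquevielle, Jayaram, and Riveros~\cite{ACJR21} gave the first FPRAS for \#NFA.
It has since been extended to context-free grammars and DNNF circuits~\cite{MdC26}, and Sun and Meel~\cite{SM26} estimate the probability of an NFA constraint under a hidden Markov model.
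These results involve no cancellation, and the complementary counting problems are $\NP$-hard.
The closest results that do allow cancellation are due to Karpinski and Luby~\cite{KL93} and to Grigoriev and Karpinski~\cite{GK91}.
They estimate the numbers of zeros and nonzeros of a polynomial over a fixed finite field, given as a list of monomials.
Such a polynomial is an automaton with diagonal matrices, while a general automaton may have exponentially many monomials.

Our algorithm draws on several known techniques.
Keeping a basis of prefixes goes back to equivalence testing~\cite{Sch61,Tze92}, and greedily chosen bases serve as weighted representative sets in parameterized algorithms~\cite{BCKN15}; see~\cite{LSZ21} for a counting analogue.
Removing representative sets repeatedly in order to bound sampling probabilities is an idea of Varadarajan and Xiao~\cite{VX12}.
For linear constraints, a single sparsification step is a form of code sparsification~\cite{KPS24}; see also~\cite{BG25}.
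Alternating extension with compression is the plan of~\cite{FLL24,BGM25,BCFM26}.

The lower bounds for mixed characteristic use the polynomials of Barrington, Beigel, and Rudich~\cite{BBR94} and of Frankl and Wilson~\cite{FW81}.
Idziak, Kawa{\l}ek, and Krzaczkowski~\cite{IKK22} combined such polynomials with the Exponential Time Hypothesis in their study of modular circuits.

\section{Our Results}\label{sec:results}

Given automata $A,B$ and product distributions $\mu,\nu$, we consider
\[
f:=\mu(L(A)),
\qquad
\stv:=\stv\big(\mu|L(A),\ \nu|L(B)\big),
\]
and their complements.
For $\stv$ we assume that both conditioning events have positive probability.

To avoid encoding the elements of an infinite semiring, we use the convention of constraint satisfaction.
A problem has an FPRAS \emph{over $K$} if it has one for every fixed finite set $\Gamma\subseteq K$ of permitted entries.
It is hard over $K$ if it is hard for some such set.
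We always assume $0,1\in\Gamma$.
The numbers $n,m,\ell$ are part of the input.

\begin{theorem}\label{thm:main}
Let $K$ be a commutative semiring or a finite semiring.
Then $f$ has an FPRAS over $K$. Moreover:
\begin{enumerate}
\item If $K$ is modular, then $1-f$, $\stv$, and $1-\stv$ each have an FPRAS.
\item If $K$ is pure but not modular, then $\stv$ has an FPRAS, while deciding positivity of $1-f$, or of $1-\stv$, is $\NP$-hard.
\item If $K$ is not pure and rETH holds, then for each of $1-f$, $\stv$, and $1-\stv$, positivity cannot be decided in randomized polynomial time.
\end{enumerate}
\end{theorem}

Over fields, the entries may also be part of the input.

\begin{theorem}\label{thm:fields}
Both $f$ and $\stv$ have an FPRAS when the entries of the automata are rational numbers written in binary, or are elements of one finite field that is specified in the input.
\end{theorem}

For the rings in the first case of Theorem~\ref{thm:main}, we also determine the exponent of the running time up to a constant factor.

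\begin{theorem}\label{thm:exponent}
Let $K$ be a finite ring of prime-power order, and let $d:=d((K,+))$ be as in Proposition~\ref{prop:olson}.
Then $1-f$ has an FPRAS whose running time is $(m|K|)^{O(d)}$ times a fixed polynomial in the input length and $1/\varepsilon$.
Under rETH, deciding positivity of $1-f$ in time $m^\gamma n^{O(1)}$, where $\gamma\ge2$, requires $\gamma\ge c_0d/3$, even for uniformly random binary strings.
\end{theorem}

The algorithms rest on one observation.
For each fixed suffix, the rejected prefixes are described by linear equations in polynomially many features of the prefix.
The fields over which these equations hold are determined by $V(K)$.
Any finite collection of fields suffices for estimating $f$.
Similarity requires intersecting two languages, which we can do when there is only one field.
Total variation distance also requires complementation, which Proposition~\ref{prop:olson} supplies for modular rings.

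\section{Estimating Probabilities and Statistical Similarity}\label{sec:alg}

\subsection{Sampling with Representative Sets}

\begin{definition}
Fix $h:\Sigma^n\to\Q_{\ge0}$.
A nonempty set $R\subseteq Y\subseteq\Sigma^j$ \emph{represents} $Y$ if, for every $y\in Y$ and $z\in\Sigma^{n-j}$, some $y'\in R$ satisfies $h(y'z)\ge h(yz)$.
\end{definition}

\begin{lemma}\label{lem:engine}
Suppose that we have a procedure that evaluates $h$, and a procedure that finds a representing subset of size at most $r$ in any nonempty list of prefixes of equal length.
Then $Z:=\Exp_{x\sim\mu}[h(x)]$ can be estimated within a factor $1+\varepsilon$ with probability at least $2/3$.
The running time and the number of procedure calls are polynomial in $r$, $1/\varepsilon$, and the bit lengths of $\mu$ and of the values of $h$.
\end{lemma}

\paragraph{Setting and Algorithm Definition.}
Let $\tau$ be the least positive marginal probability of $\mu$. Set
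\[
s:=\lceil32n/\varepsilon^2\rceil,\qquad
C:=n\lceil\log(1/\tau)\rceil+n^2\lceil\log\ell\rceil+2,\qquad
\Lambda:=4rsC(1+n\lceil\log\ell\rceil).
\]
Algorithm~\ref{alg} maintains a weighted set of prefixes.

\begin{algorithm}[ht]
\caption{Estimating $\Exp_{x\sim\mu}[h(x)]$.}\label{alg}
\begin{algorithmic}[1]
\STATE Let $Y_0$ contain only the empty string, with weight $w_0=1$.
\FOR{$j=1,\dots,n$}
\STATE $Y\gets\{y\sigma:y\in Y_{j-1},\ \mu_j(\sigma)>0\}$, with weights $w(y\sigma)\gets w_{j-1}(y)\mu_j(\sigma)$.
\STATE Partition $Y$ into classes according to $\lfloor\log w(y)\rfloor$.
\STATE In each class, repeatedly remove a set of size at most $r$ that represents the strings still present. Let $k(y)\ge1$ be the round in which $y$ is removed.
\STATE Let $\pi(y)$ be the least integer power of two that is at least $\min(1,2s/k(y))$.
\STATE Put each $y\in Y$ into $Y_j$ independently with probability $\pi(y)$, with $w_j(y)\gets w(y)/\pi(y)$.
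\STATE If $|Y_j|>20n\Lambda$, stop and return $0$.\label{line:cap}
\ENDFOR
\RETURN $\sum_{x\in Y_n}w_n(x)h(x)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Running Time.}
Consider the algorithm without Line~\ref{line:cap}.
Each weight equals $\mu(y)$ times a power of two.
Since $1\le1/\pi(y)\le k(y)\le\ell^n$, all weights lie in $[\tau^n,\ell^{n^2}]$.
They therefore have polynomial bit length and form at most $C$ classes.
A round removes at most $r$ strings and $\pi(y)\le4s/k(y)$, so
\[
\Exp|Y_j|\le C\sum_{k=1}^{\ell^n}\frac{4rs}{k}\le\Lambda.
\]
By Markov's inequality and a union bound, Line~\ref{line:cap} changes the output with probability at most $1/20$.
With that line, all lists have polynomial size, which gives the claimed running time.

\paragraph{Correctness.}
We again omit Line~\ref{line:cap}. For $z\in\Sigma^{n-j}$, define
\[
T_j(z):=\sum_{y\in Y_j}w_j(y)h(yz),
\qquad\text{and put}\qquad
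Z_j:=\sum_z\mu(z)T_j(z).
\]
Then $Z_0=Z$, and $Z_n$ is the output.

\begin{claim}\label{clm:variance}
Conditioned on the first $j-1$ iterations, $Z_j$ has mean $Z_{j-1}$ and variance at most $Z_{j-1}^2/s$.
\end{claim}

\begin{proof}
Let $Y,w$ be as in iteration $j$, and put $T(z):=\sum_{y\in Y}w(y)h(yz)$.
We have $\Exp[T_j(z)]=T(z)$ and $\sum_z\mu(z)T(z)=Z_{j-1}$, which gives the mean.

Fix $z$ and $y\in Y$.
Each of the first $k(y)-1$ sets removed from the class of $y$ contains a string $y'$ with $h(y'z)\ge h(yz)$ and $w(y')\ge w(y)/2$.
Counting $y$ as well, we get $T(z)\ge k(y)w(y)h(yz)/2$.
If $\pi(y)<1$, then $\pi(y)\ge2s/k(y)$, and so $w(y)h(yz)/\pi(y)\le T(z)/s$.
Consequently,
\[
\Var[T_j(z)]\le\sum_{y:\,\pi(y)<1}\frac{(w(y)h(yz))^2}{\pi(y)}\le\frac{T(z)^2}{s}.
\]
By the triangle inequality in $L^2$, the standard deviation of $Z_j$ is at most $\sum_z\mu(z)T(z)/\sqrt s=Z_{j-1}/\sqrt s$.
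\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:engine}]
Claim~\ref{clm:variance} gives $\Exp[Z_n]=Z$ and $\Exp[Z_n^2]\le(1+1/s)^nZ^2$, so $\Var[Z_n]\le\varepsilon^2Z^2/16$.
If $Z=0$, the output is always zero.
Otherwise Chebyshev's inequality gives $|Z_n-Z|\le\varepsilon Z/2$ with probability at least $3/4$, and this implies an approximation within a factor $1+\varepsilon$.
The total failure probability is at most $1/4+1/20<1/3$.
\end{proof}

\subsection{Linear Events}

\begin{definition}
Let $\mathcal F$ be a finite set of fields, each either finite or equal to $\Q$.
An event $E\subseteq\Sigma^n$ is \emph{$\mathcal F$-linear of dimension $r$} if for every $j$ there are feature maps $\phi_\F:\Sigma^j\to\F^{r_\F}$, for $\F\in\mathcal F$, with $\sum_\F r_\F\le r$ and with the following property.
For each $z\in\Sigma^{n-j}$ there are subspaces $W_{\F,z}\subseteq\F^{r_\F}$ such that, for all $y\in\Sigma^j$,
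\[
yz\in E\iff\phi_\F(y)\notin W_{\F,z}\text{ for some }\F\in\mathcal F.
\]
We require that the features and membership in $E$ be computable in time polynomial in $r$ and the input length.
If $\mathcal F=\{\F\}$, we call $E$ \emph{$\F$-linear}.
\end{definition}

The subspaces appear only in the analysis and need not be computed.

\begin{lemma}\label{lem:monotone}
Let $E$ be $\mathcal F$-linear of dimension $r$.
Let $\rho(x)=\prod_j\rho_j(x_j)$ for given functions $\rho_j:\Sigma\to\Q_{\ge0}$, and let $\psi:\Q_{\ge0}\to\Q_{\ge0}$ be polynomial-time computable and either nondecreasing or nonincreasing.
Then $\Exp_\mu[\one_E\,\psi(\rho)]$ can be estimated as in Lemma~\ref{lem:engine}, in time polynomial in $r$, $1/\varepsilon$, and the input length.
\end{lemma}

\begin{proof}
We find representing sets for $h=\one_E\,\psi(\rho)$.
Sort $Y$ by decreasing $\rho(y)$ if $\psi$ is nondecreasing, and by increasing $\rho(y)$ otherwise.
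For each $\F\in\mathcal F$, scan the list and select $y$ whenever $\phi_\F(y)$ is outside the span of the earlier feature vectors.
Let $R$ consist of the selected strings and the first string of the list.
Then $|R|\le r+1$.

If $yz\notin E$, then $h(yz)=0$ and any member of $R$ will do.
Otherwise $\phi_\F(y)\notin W_{\F,z}$ for some $\F$.
This vector is a linear combination of the feature vectors of selected strings that occur no later than $y$.
One of these strings, say $y'$, must have $\phi_\F(y')\notin W_{\F,z}$.
Thus $y'z\in E$, and the order of the list gives $\psi(\rho(y'z))\ge\psi(\rho(yz))$.
Now apply Lemma~\ref{lem:engine}.
\end{proof}

\begin{lemma}\label{lem:intersection}
If $E,E'$ are $\F$-linear of dimensions $r,r'$ over the same field, then $E\cap E'$ is $\F$-linear of dimension $rr'$.
\end{lemma}

\begin{proof}
Use the features $\phi(y)\otimes\phi'(y)$.
Fix $z$, and let $q,q'$ be the quotient maps by the two subspaces.
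The vector $(q\otimes q')(\phi(y)\otimes\phi'(y))=q\phi(y)\otimes q'\phi'(y)$ is nonzero exactly when both factors are nonzero.
Take the kernel of $q\otimes q'$ as the new subspace.
\end{proof}

\subsection{Languages of Weighted Automata Are Linear}

Fix $K$ as in Theorem~\ref{thm:main} and a finite set $\Gamma$ of entries.
For the algorithms we may replace $K$ by the subsemiring generated by $\Gamma$.
This replaces $V:=V(K)$ by a subgroup, so it preserves purity.
It turns a modular semiring into a finite ring of prime-power order.
The following claim about the resulting semiring is proved in Appendix~\ref{app}.

\begin{claim}\label{clm:algebra}
\begin{enumerate}
\item[(a)] Whether $A(x)=0$ can be decided in polynomial time.
\item[(b)] The torsion subgroup of $V$ has a finite exponent $e$.
\item[(c)] For each $j$ there are an index set $I$ of polynomial size, polynomial-time computable functions $c_i:\Sigma^j\to\N$, and functions $g_i:\Sigma^{n-j}\to K$, such that $A(yz)=\sum_{i\in I}c_i(y)g_i(z)$.
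\end{enumerate}
\end{claim}

\begin{lemma}\label{lem:support}
There is a finite set $\mathcal F$, depending only on $K$, such that $L(A)$ is $\mathcal F$-linear of polynomial dimension.
If $K$ is pure, then $\mathcal F$ consists of a single field.
\end{lemma}

\begin{proof}
Let $\mathcal F$ contain $\F_p$ for each prime $p$ dividing $e$.
Add $\Q$ if $V$ is trivial or has an element of infinite order.
This set is nonempty, and it is a singleton when $K$ is pure.

We first define the features.
Every $\phi_\F(y)$ contains the bits $\one[c_i(y)>0]$ for $i\in I$.
The vector $\phi_\Q(y)$ also contains the integers $c_i(y)$.
For $p\mid e$, let $p^a$ be the largest power of $p$ that divides $e$, and put
\[
b_{i,k}(y):=\one[c_i(y)\equiv k\bmod p^a]
\qquad(i\in I,\ 0\le k<p^a).
\]
The vector $\phi_{\F_p}(y)$ also contains all products of fewer than $p^a$ of these bits, including the empty product.
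Since $e$ is a constant, there are polynomially many features.

Fix $z$. Let $I_z:=\{i:g_i(z)\in V\}$ and $v(y):=\sum_{i\in I_z}c_i(y)g_i(z)$.
If $c_i(y)>0$ for some $i\notin I_z$, then $A(yz)$ has a summand outside $V$ and is therefore nonzero.
Otherwise $A(yz)=v(y)$. Hence
\begin{equation}\label{eq:zero}
A(yz)=0\iff c_i(y)=0\text{ for all }i\notin I_z,\ \text{ and }\ v(y)=0.
\end{equation}
The first condition says that certain features vanish.

For the second condition, consider the group generated by the $g_i(z)$ with $i\in I_z$.
It is a finitely generated subgroup of $V$.
Thus it is a direct sum of copies of $\Z$ and of cyclic groups whose orders are prime powers dividing $e$.
We have $v(y)=0$ exactly when $\chi(v(y))=0$ for each coordinate projection $\chi$.
If $\chi$ has values in $\Z$, then $\Q\in\mathcal F$, and $\chi(v(y))$ is a linear function of $\phi_\Q(y)$.
If $\chi$ has values in a cyclic $p$-group, then
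\[
\chi(v(y))=\sum_{i\in I_z}\sum_{k}b_{i,k}(y)\,k\chi(g_i(z)).
\]
By Proposition~\ref{prop:olson}, $\one[\chi(v(y))\ne0]$ is then a linear function of $\phi_{\F_p}(y)$.

Thus the right side of~\eqref{eq:zero} is a conjunction of homogeneous linear equations in the features.
Let $W_{\F,z}$ be the solution space of the equations over $\F$.
Membership in $L(A)$ is decidable in polynomial time by Claim~\ref{clm:algebra}(a).
\end{proof}

\begin{lemma}\label{lem:values}
Let $K$ be a finite ring whose order is a power of $p$, and let $d:=d((K,+))$.
For every $F\subseteq K$, the event $\{x:A(x)\in F\}$ is $\F_p$-linear of dimension $(m|K|+1)^d$.
\end{lemma}

\begin{proof}
Put $b_{u,\kappa}(y):=\one[\alpha_u(y)=\kappa]$ for $1\le u\le m$ and $\kappa\in K$.
By~\eqref{eq:cut},
\[
A(yz)=\sum_{u,\kappa}b_{u,\kappa}(y)\,\kappa\beta_u(z).
\]
Take as features all products of at most $d$ of these bits.
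By Proposition~\ref{prop:olson}, for each $z$ the indicator $\one[A(yz)\in F]$ is a linear function of the features.
Its kernel is the required subspace.
\end{proof}

\subsection{Proofs of the Upper Bounds}

Write $L:=L(A)$, $L':=L(B)$, $a:=\mu(L)$, $b:=\nu(L')$, $P:=\mu|L$, and $Q:=\nu|L'$.
Let $\rho_j(\sigma):=\nu_j(\sigma)/\mu_j(\sigma)$ when $\mu_j(\sigma)>0$, and $\rho_j(\sigma):=0$ otherwise.
Put $\eta:=\varepsilon/10$.
A hat denotes an estimate within a factor $1+\eta$.

\paragraph{The acceptance probability and its complement.}
Lemmas~\ref{lem:support} and~\ref{lem:monotone}, with $\psi=1$, give an FPRAS for $f$.
For modular $K$, Lemma~\ref{lem:values} with $F=\{0\}$ likewise gives an FPRAS for $1-f$.
Its dimension bound yields the running time in Theorem~\ref{thm:exponent}.

\paragraph{Statistical similarity.}
Let $K$ be pure.
By Lemmas~\ref{lem:support} and~\ref{lem:intersection}, the event $L\cap L'$ is linear of polynomial dimension. Moreover,
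\[
\stv(P,Q)=\Exp_\mu\big[\one_{L\cap L'}\min(1/a,\ \rho/b)\big].
\]
Replacing $a,b$ by $\hat a,\hat b$ changes the right side by at most a factor $1+\eta$.
Lemma~\ref{lem:monotone} estimates the resulting expectation, with $\psi(u)=\min(1/\hat a,u/\hat b)$.
The total error is a factor $(1+\eta)^2\le1+\varepsilon$.

If the entries lie in a field $\F$ as in Theorem~\ref{thm:fields}, then~\eqref{eq:cut} shows directly that $L(A)$ is $\F$-linear of dimension $m$, with $\phi(y)=\alpha(y)$.
The same arguments for $f$ and $\stv$ therefore prove Theorem~\ref{thm:fields}.

\paragraph{The complement of statistical similarity.}
Let $K$ be modular.
Here we cannot substitute $\hat a,\hat b$ for $a,b$, because the resulting error may be far larger than $\dtv(P,Q)$.
We instead look for the crossing point of two monotone functions.
For $t\in[0,1]$, define
\begin{align*}
U(t)&:=\sum_x\big(t\mu(x)\one_L(x)-(1-t)\nu(x)\one_{L'}(x)\big)_+,\\
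D(t)&:=\sum_x\big((1-t)\nu(x)\one_{L'}(x)-t\mu(x)\one_L(x)\big)_+.
\end{align*}
We have
\[
U(t)=t\,\mu(L\setminus L')+\Exp_\mu\big[\one_{L\cap L'}\,(t-(1-t)\rho)_+\big].
\]
Both events are linear by Lemmas~\ref{lem:values} and~\ref{lem:intersection}.
So Lemma~\ref{lem:monotone} gives an FPRAS for $U(t)$ at rational $t$, and by symmetry for $D(t)$.

The function $U$ is nondecreasing and $2$-Lipschitz, and $D$ is nonincreasing.
At $t^*:=b/(a+b)$,
\[
U(t^*)=D(t^*)=\Delta:=\frac{ab}{a+b}\,\dtv(P,Q).
\]
Hence $\Delta$ lies between $U(t)$ and $D(t)$ for every $t$.
Let $H$ be the product of the denominators of all marginal probabilities of $\mu$ and $\nu$.
Then $(a+b)\Delta=\sum_x(b\mu(x)\one_L(x)-a\nu(x)\one_{L'}(x))_+$ is an integer multiple of $H^{-2}$.
Thus either $\Delta=0$ or $\Delta\ge\lambda:=1/(2H^2)$.

Starting from $[0,1]$, perform at most $\lceil\log(8/(\eta\lambda))\rceil$ rounds of bisection.
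In each round, compute $\hat U$ and $\hat D$ at the midpoint $t$ of the current interval.
\begin{itemize}
\item If $\hat U>(1+\eta)^2\hat D$, then $U(t)>D(t)$ and so $t>t^*$. Keep the left half.
\item If $\hat D>(1+\eta)^2\hat U$, then $t<t^*$. Keep the right half.
\item Otherwise $\hat U$ is within a factor $(1+\eta)^3$ of both $U(t)$ and $D(t)$, and hence of $\Delta$. Stop with the estimate $\hat U$.
\end{itemize}
If the third case never occurs, the last midpoint satisfies $|U(t)-\Delta|\le\eta\lambda/4$.
When $\Delta=0$, this gives $\hat U<\lambda/2$.
When $\Delta\ge\lambda$, it gives $\hat U>\lambda/2$, with $\hat U$ within a factor $(1+\eta)^2$ of $\Delta$.
We therefore use the estimate $0$ if $\hat U<\lambda/2$, and $\hat U$ otherwise.

In every case we have estimated $\Delta$ within a factor $(1+\eta)^3$, using polynomially many calls at points of polynomial bit length.
Multiplying by $1/\hat a+1/\hat b$ estimates $\dtv(P,Q)$ within a factor $(1+\eta)^4\le1+\varepsilon$.
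This proves all the upper bounds.

\section{Hardness of Estimation}\label{sec:hard}

\subsection{Automata from Formulas}

Identify $\Sigma$ with $\{0,1\}$, and let $\mu=\nu$ be uniform.
Let $\Phi$ be a $3$-CNF formula with $N\ge1$ clauses, none of them a tautology.
By adding or deleting unused variables, we may assume that it has $n=3N$ variables.
Let $C_j$ be the subcube that falsifies clause $j$, and let $v(x):=\sum_j\one_{C_j}(x)$ count the falsified clauses.

For any subcubes $C'_1,\dots,C'_m$ and any $g_1,\dots,g_m\in K$, the function $\sum_i\one_{C'_i}(x)g_i$ is computed by an $m$-state automaton.
Its initial weights are $1$, its matrices are diagonal with entries $0$ and $1$ that test membership in the subcubes, and its final weights are the $g_i$.

To prove hardness of the two complements, it suffices to construct an automaton with
\begin{equation}\label{eq:sat}
A(x)=0\iff v(x)=0.
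\end{equation}
Then $1-f>0$ exactly when $\Phi$ is satisfiable.
Also $L(A)$ is nonempty, and $1-\stv(\mu|L(A),\mu)=1-f$.
The second distribution here is obtained from the automaton of constant weight $1$.

\subsection{Proofs of the Lower Bounds}

\paragraph{Case 1: $k\cdot1\ne0$ for all $k\ge1$.}
The automaton $A(x)=v(x)\cdot1$ has $N$ states and satisfies~\eqref{eq:sat}.
Thus positivity of each complement is $\NP$-hard.

\paragraph{Case 2: $K$ is a ring of prime-power characteristic but is not modular.}
Then $K$ is infinite, so it is commutative by hypothesis.
Some $\xi\in K$ is not a root of any monic integer polynomial, since otherwise every finitely generated subring would be finite.
Take
\[
A(x):=\sum_{j=1}^N\one_{C_j}(x)\,\xi^j.
\]
It has $N$ states and entries in $\{0,1,\xi\}$: state $j$ tests $C_j$ and multiplies by $\xi$ at each of the first $j$ positions.
A nonempty sum of distinct powers of $\xi$ is nonzero, so~\eqref{eq:sat} holds.
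Again positivity of each complement is $\NP$-hard.

A pure semiring outside Case 1 is a ring of prime-power characteristic.
Cases 1 and 2 therefore prove the hardness in Theorem~\ref{thm:main}(2).

\paragraph{Case 3: $K$ is not pure.}
The group $V(K)$ contains an element $g$ of some prime order $p$.
It also contains an element $g'$ whose order is either infinite or a prime $q\ne p$.
We construct automata with entries in $\{0,1,\pm g,\pm g'\}$ in time $2^{O(\sqrt N\log N)}$.
A polynomial-time positivity test for them would contradict rETH.

Let $k_p$ be the least power of $p$ that exceeds $\sqrt N$, so that $k_p\le p\sqrt N$. Put
\[
H_p(v):=\sum_{i<k_p}(-1)^i\binom vi.
\]
We have $H_p(0)=1$, and $H_p(v)=(-1)^{k_p-1}\binom{v-1}{k_p-1}$ for $v\ge1$.
By Lucas' theorem,
\[
H_p(v)\equiv\one[k_p\text{ divides }v]\pmod p.
\]
The function $\binom{v(x)}i$ is the sum of the indicators of all $i$-fold intersections of the $C_j$.
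Each intersection is a subcube or is empty.
Thus $H_p(v(x))$ is a signed sum of at most $(N+1)^{k_p}$ subcube indicators, and
\[
A_0(x):=H_p(v(x))\,g
\]
has an automaton of the required size. Its language is $\{x:k_p\mid v(x)\}$.

If $g'$ has order $q$, put $B_0(x):=H_q(v(x))\,g'$.
Since $k_pk_q>N$, the only multiple of both $k_p$ and $k_q$ in $\{0,\dots,N\}$ is zero.
If $g'$ has infinite order, put
\[
B_0(x):=\prod_{i=1}^{\lfloor N/k_p\rfloor}\big(v(x)-ik_p\big)\ g'.
\]
There are at most $\sqrt N$ factors, and each is a signed sum of at most $2N$ subcube indicators.
So this automaton also has the required size.
It rejects exactly when $v(x)$ is a positive multiple of $k_p$.
In both cases,
\[
L(A_0)\cap L(B_0)=\{x:v(x)=0\}.
\]

To make both languages nonempty, append two bits $u$ and define
\[
A(xu):=\one[u=00]A_0(x)+\one[u=01],
\qquad
B(xu):=\one[u=00]B_0(x)+\one[u=10].
\]
Then $\stv>0$ exactly when $\Phi$ is satisfiable.

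It remains to treat the two complements.
If Case 1 applies, they are $\NP$-hard.
Otherwise $K$ has positive characteristic, so $g'$ has prime order $q$. Take
\[
A(x):=\big(1-H_p(v(x))\big)g+\big(1-H_q(v(x))\big)g'.
\]
Its value is $0$ when $v(x)=0$, and otherwise it is one of the nonzero elements $g$, $g'$, and $g+g'$.
So~\eqref{eq:sat} holds.
This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exponent}]
Write $(K,+)=\bigoplus_i\Z/p^{e_i}$.
List a generator of the $i$-th summand $p^{e_i}-1$ times, for each $i$.
This gives elements $g_1,\dots,g_d$ with no nonempty subsum equal to zero.
Divide the clauses into $d$ groups of size at most $\lceil N/d\rceil$, and put
\[
A(x):=\sum_{j=1}^d\one[x\text{ falsifies a clause of group }j]\,g_j.
\]
Then~\eqref{eq:sat} holds.
Each event in the sum is a disjoint union of at most $2^{3\lceil N/d\rceil}$ subcubes, so $m=O(2^{3N/d})$.
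An algorithm with running time $m^\gamma n^{O(1)}$ and $\gamma\ge2$ would decide satisfiability in time $2^{3\gamma N/d}N^{O(1)}$, including the construction of $A$.
Hence $\gamma\ge c_0d/3$.
\end{proof}

\begin{remark}
If we also assume $\NP\not\subseteq\mathsf P/\mathrm{poly}$, then over \emph{any} semiring, $f$ and $1-f$ both have an FPRAS if and only if the semiring is modular.
The algorithms for modular semirings apply as they stand, and among the lower bounds only Case 2 used commutativity.
To replace it, let $\Gamma$ generate an infinite subring, and let $G_j$ be the additive group generated by products of at most $j$ elements of $\Gamma$.
Each $G_j$ is finite.
If $G_j=G_{j-1}$, then $G_{j-1}$ is closed under multiplication by $\Gamma$ and is the whole subring, which is impossible.
So some product $w_j$ of $j$ elements of $\Gamma$ lies outside $G_{j-1}$.
No nonempty subsum of $w_1,\dots,w_N$ vanishes.
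Given these products as advice, the reduction can use $w_j$ in place of $\xi^j$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For weighted automata over commutative or finite semirings, cancellation never prevents approximating the acceptance probability.
Under rETH, the rejection probability can be approximated as well precisely over modular rings, and statistical similarity precisely over pure semirings.
This classifies two-sided approximability for a model that includes DNF formulas, nondeterministic automata, and sparse polynomials.
It does not classify arbitrary functions in $\#\mathsf P$.

Three questions remain.
First, our schemes are randomized, unlike that of~\cite{BGM25}, and derandomizing them would in particular give a deterministic scheme for \#DNF.
Second, we do not know whether $f$ can be approximated for weighted context-free grammars with cancellation.
Third, we used automata to specify constraints.
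We do not know the complexity of estimating similarity when the probabilities themselves are computed by automata with signed weights, as happens for measurements of matrix product states.

\appendix

\section{Proof of Claim~\ref{clm:algebra}}\label{app}

If $K$ is finite, then (a) and (b) are immediate.
For (c), use the indices $(u,\kappa)\in\{1,\dots,m\}\times K$, with $c_{u,\kappa}(y):=\one[\alpha_u(y)=\kappa]$ and $g_{u,\kappa}(z):=\kappa\beta_u(z)$.

Now let $K$ be commutative and generated by $\Gamma\setminus\{0\}=\{\gamma_1,\dots,\gamma_k\}$, where $k$ is a constant.
Write $t=(t_1,\dots,t_k)$, and let $\mathrm{ev}:\N[t]\to K$ be the surjective homomorphism that sends $t_i$ to $\gamma_i$.
Replace each entry $\gamma_i$ of the automaton by $t_i$.
This gives a polynomial $\tilde A(x)\in\N[t]$ and prefix vectors $\tilde\alpha(y)\in\N[t]^m$.
These polynomials have degree at most $n+2$ and coefficients at most $m^{n+1}$, so they can be computed explicitly in polynomial time.

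\paragraph{Part (c).}
Use the indices $(u,w)$, where $u$ is a state and $w$ is a monomial of degree at most $j+1$.
Let $c_{u,w}(y)$ be the coefficient of $w$ in $\tilde\alpha_u(y)$, and put $g_{u,w}(z):=\mathrm{ev}(w)\beta_u(z)$.
The required identity follows from~\eqref{eq:cut}.

\paragraph{Part (b).}
Let $\mathfrak M\subseteq\Z[t]$ be the integer span of the monomials $w$ with $\mathrm{ev}(w)\in V$.
It is an ideal, because $V$ is closed under multiplication by $K$.
Since $V$ is a group, evaluation of these monomials extends to an additive map $\theta:\mathfrak M\to V$.
This map is surjective: each element of $V$ is a sum of values of monomials, and every summand lies in $V$.
Its kernel $\mathfrak I$ is an ideal of $\Z[t]$, because $\theta(t_iq)=\gamma_i\theta(q)$.

Thus $V$ is isomorphic as a group to $\mathfrak M/\mathfrak I$, a finitely generated module over the Noetherian ring $\Z[t]$.
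The elements of finite additive order form a submodule, which is therefore finitely generated.
A common multiple of the orders of its generators annihilates it.

\paragraph{Part (a).}
If $A(x)=0$, then every monomial of $\tilde A(x)$ evaluates into $V$, so $\tilde A(x)\in\mathfrak M$ and $\theta(\tilde A(x))=0$.
Conversely, $\tilde A(x)\in\mathfrak I$ implies $A(x)=\theta(\tilde A(x))=0$.
It therefore suffices to decide membership in the fixed ideal $\mathfrak I$.

By Hilbert's basis theorem, there are $q_1,\dots,q_c\in\mathfrak I$ whose highest-degree homogeneous parts generate the same ideal as the highest-degree parts of all members of $\mathfrak I$.
They depend only on $K$ and $\Gamma$ and are built into the algorithm.
Cancelling highest-degree parts repeatedly shows that every $q\in\mathfrak I$ can be written as $\sum_ih_iq_i$ with $\deg(h_iq_i)\le\deg q$.
Hence $\tilde A(x)\in\mathfrak I$ exactly when a polynomial-size system of linear equations in the coefficients of the $h_i$ has an integer solution.
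Solvability of linear equations over $\Z$ is decidable in polynomial time~\cite{KB79}. \qed

\end{document}
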